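# Adaptation Attains the Zhang–Berger–Schalkwijk Bound to Second Order Near Regular Common-Output Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptation is useless for the memoryless modulo additive-noise two-way channel, where Shannon's inner and outer bounds agree. A small perturbation of the channel can separate the bounds, and it has not been known where between them the capacity then lies. We answer this question for channels whose users observe the same output. Fix positive weights for the two rates. Call a channel regular if Shannon's bounds on the weighted sum rate agree and certain positivity and rank conditions hold. Common additive noise with a positive law and a nonvanishing Fourier transform is an example. Near any regular channel, we determine the weighted sum capacity of all common-output channels up to a vanishing fraction of the gap between Shannon's bounds. The formula is single-letter with bounded alphabets, and to this order it equals the outer bound of Zhang, Berger and Schalkwijk. Near the binary additive channel, adaptation recovers an explicit fraction of the gap, strictly between zero and one. We also show that every common-output channel approaches Shannon's outer bound in parallel with many additive channels whose common noise has a positive, nonuniform law. Hence two-way capacity is not additive.

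## I. Introduction

In Shannon's two-way channel (TWC) [1], two users send messages to each other, and each may choose its next input in the light of what it has received. This is called adaptation. Shannon bounded the capacity region of the memoryless TWC from both sides by regions of the form
$$R_1\le I(X_1;Y_2|X_2),\qquad R_2\le I(X_2;Y_1|X_1).$$
Independent inputs give the inner bound, which non-adaptive codes achieve. Arbitrary joint inputs give the outer bound. Dueck [2] and Schalkwijk [3] showed that adaptation can beat the inner bound, and general adaptive schemes appear in [4], [5]. The outer bound was improved by Zhang, Berger and Schalkwijk (ZBS) [6] and by Hekstra and Willems [7]. Much of this work concerns common-output channels, where $Y_1=Y_2$. Even for the binary multiplying channel the improved bounds have not met. Shannon's bounds on its equal-rate capacity are 0.617 and 0.694 bit. The best current ones are 0.631 and 0.639, the latter being the ZBS bound [8].

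Exact results come mostly from channels for which adaptation is useless. Following Cheng and Devroye [9], Song, Alajaji and Linder [10] proved this for two modulo additive-noise models and asked for general conditions. Sufficient symmetry conditions were later found in [11], [12]. For nearly symmetric channels, Weng, Alajaji and Linder [13] bounded the distance between Shannon's two bounds. This does not locate the capacity between them.

In this paper, we locate the weighted sum capacity of every common-output channel near a *regular* one (Definition 2). The gain from adaptation is of second order in a parameter that measures the incentive to correlate the inputs. Theorem 1 gives this second-order term exactly and shows that the ZBS bound has the same term. Near the binary additive channel with crossover probability $0<\alpha<1/2$, the limiting fraction of Shannon's gap recovered by adaptation is
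$$\big(1-2h_b^{-1}(\log 2-h_b(\alpha))\big)^2,$$
where $h_b$ is the binary entropy function on $[0,1/2]$. To our knowledge, the ZBS bound has not previously been matched strictly between Shannon's bounds, even to leading order. Theorem 2 shows that additive channels with positive, nonuniform common noise, although they gain nothing from adaptation, let any common-output channel used beside them approach Shannon's outer bound.

The main contribution is a coding scheme. It correlates the two inputs while keeping each user from predicting anything more about the other's input, since such predictions cost rate. As in Han's scheme [4], the correlation comes from earlier transmissions. We also use Schalkwijk's bootstrapping [3], secure two-party computation [14]–[16], soft covering [17], and quantized random projections [18]. The use of parities and singular functions to convert correlations privately is suggested by work on secure non-interactive simulation [19], [20].

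Section II gives the channel models. Section III treats channels near a regular channel, Section IV treats parallel channels, and Section V concludes.

## II. Channel Models

Logarithms are natural, probability mass functions (pmfs) are column vectors, and norms are Euclidean. The *mirror* of a statement is obtained by exchanging the users.

### A. Common-Output TWC

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ are finite, with $|\mathcal X_j|\ge2$. The channel is memoryless, and at time $i$ both users observe $Y_i\sim W(\cdot|X_{1,i},X_{2,i})$.

**Definition 1.** In a code of length $n$, the users have independent uniform messages, and $X_{j,i}$ is a function of message $j$ and $Y^{i-1}$. Each user estimates the other's message from its own and $Y^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

Fix weights $\lambda_1,\lambda_2>0$, and let $C(W)$ be the maximum of $\lambda_1R_1+\lambda_2R_2$ over the capacity region. Shannon's bounds $C_I(W)$ and $C_O(W)$ are the maxima of
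$$\lambda_1I(X_1;Y|X_2)+\lambda_2I(X_2;Y|X_1)$$
over product input laws and over all input laws, respectively. The ZBS bound [6, Th. 1] states that $C(W)$ is at most
$$\begin{aligned}C_{\rm ZBS}(W)=\sup\big[\,&\lambda_1\min\{H(X_1|U_1),I(X_1;Y|X_2,U_2)\}\\+\,&\lambda_2\min\{H(X_2|U_2),I(X_2;Y|X_1,U_1)\}\big].\end{aligned}\tag{1}$$
The supremum is over laws $P(u_1,u_2)P(x_1|u_1)P(x_2|u_2)$ with finite auxiliary alphabets. If the two entropies are deleted from (1), the supremum becomes $C_O$, attained with $U_j=X_j$. Thus $C_I\le C\le C_{\rm ZBS}\le C_O$.

Given input pmfs $p_1,p_2$, put $Q_2(y|x_2)=\sum_{x_1}p_1(x_1)W(y|x_1,x_2)$, and let $Q_1(y|x_1)$ be its mirror. For positive $W$, define
$$g(x_1,x_2)=\lambda_1D\big(W(\cdot|x_1,x_2)\|Q_2(\cdot|x_2)\big)+\lambda_2D\big(W(\cdot|x_1,x_2)\|Q_1(\cdot|x_1)\big).$$
For every joint law of $(U_1,U_2,X_1,X_2)$ at the channel input,
$$\begin{aligned}&\lambda_1I(X_1;Y|X_2,U_2)+\lambda_2I(X_2;Y|X_1,U_1)\\&\quad=Eg(X_1,X_2)-\lambda_1ED\big(P_{Y|X_2U_2}\|Q_2(\cdot|X_2)\big)-\lambda_2ED\big(P_{Y|X_1U_1}\|Q_1(\cdot|X_1)\big).\end{aligned}\tag{2}$$

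### B. Regular Channels

**Definition 2.** A common-output channel $W^\circ$ is *regular* for the given weights if the following hold.

- (R1) All transition probabilities are positive, and $C_O(W^\circ)$ is attained by a product law $p_1^\circ\times p_2^\circ$ of full support.
- (R2) For each $x_2$, the pmfs $W^\circ(\cdot|x_1,x_2)$, $x_1\in\mathcal X_1$, are linearly independent. The mirror also holds.
- (R3) For each $y$, the matrix $W^\circ(y|\cdot,\cdot)$ has no two proportional rows and no two proportional columns.

The channel $Y=X_1+X_2+Z \pmod q$ is the case $Z_1=Z_2$ of [10, Remark 2]. It is regular for all weights if the pmf of $Z$ is positive and its discrete Fourier transform has no zero. Indeed, uniform inputs are optimal, and all matrices in (R2) and (R3) are invertible.

Fix a regular $W^\circ$. Let $r_1=I(X_1;Y|X_2)$ and $r_2=I(X_2;Y|X_1)$ under $p_1^\circ\times p_2^\circ$ and $W^\circ$. By (R1) and (R2), $0<r_j<H(p_j^\circ)$.

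For $W$ near $W^\circ$, let $(p_1,p_2)$ be any maximizer for $C_I(W)$, and set
$$\iota(x_1,x_2)=g(x_1,x_2)-C_I(W),\qquad \eta=\|\iota\|.$$
By (2), $\eta=0$ implies $C_I=C_O$.

**Lemma 1.** As $W\to W^\circ$, we have $p_j\to p_j^\circ$ and $\eta\to0$, and eventually $p_1^T\iota=0$ and $\iota p_2=0$. Any rate pairs in Shannon's outer region with weighted sum at least $C_I(W)$ tend to $(r_1,r_2)$.

*Proof.* Take the $U_j$ constant in (2). The divergence terms are of second order around a product law of full support, so $g$ is the gradient of Shannon's weighted sum there. By (R1), $g$ is therefore constant at $(W^\circ,p_1^\circ,p_2^\circ)$. Every maximizer for $C_O(W^\circ)$ then makes both divergence terms vanish, and so equals $p_1^\circ\times p_2^\circ$ by (R2). Compactness and continuity give all the limits. The two equalities express stationarity in $p_2$ and $p_1$. ∎

## III. Capacity Near a Regular Channel

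For a pmf $a$ on $\mathcal X_1$ and a zero-sum vector $b$ on $\mathcal X_2$, let
$$F_1(a,b)=\frac{\lambda_2}{2}\sum_{x_1,y}a(x_1)\frac{\big(\sum_{x_2}b(x_2)W^\circ(y|x_1,x_2)\big)^2}{Q_1^\circ(y|x_1)},$$
and let $F_2$ be its mirror. By (R2), $F_j(a,b)$ is at least a positive constant times $\|b\|^2$. Define
$$G(\iota)=\sup\big\{\langle\iota,K\rangle-EF_1(A_1,B_1)-EF_2(A_2,B_2)\big\}.\tag{3}$$
Here $(A_j,B_j)$ is a finitely valued random pair, $A_j$ is a pmf on $\mathcal X_j$, and $B_j$ is a zero-sum vector on the other input alphabet. The constraints are
$$EA_j=p_j^\circ,\qquad E[(A_1-p_1^\circ)B_1^T]=E[B_2(A_2-p_2^\circ)^T]=K,\tag{4}$$
$$EH(A_j)\ge r_j,\qquad j=1,2.\tag{5}$$
By Carathéodory's theorem, each pair needs at most $|\mathcal X_1||\mathcal X_2|+1$ values. Let $G_O$ be the same supremum without (5).

**Theorem 1.** Let $W^\circ$ be regular. As $W\to W^\circ$ through common-output channels on the same alphabets,
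$$\begin{aligned}C(W)&=C_I(W)+G(\iota)+o(\eta^2),\\C_{\rm ZBS}(W)&=C_I(W)+G(\iota)+o(\eta^2),\\C_O(W)&=C_I(W)+G_O(\iota)+o(\eta^2).\end{aligned}$$
Both $G(\iota)$ and $G_O(\iota)$ lie between positive constant multiples of $\eta^2$. In particular, $C_{\rm ZBS}-C=o(C_O-C_I)$, and in a neighborhood of $W^\circ$ we have $C=C_I$ if and only if $C_I=C_O$.

**Corollary 1.** Let $W^\circ$ be the binary additive channel with crossover probability $0<\alpha<1/2$. As $W\to W^\circ$ through binary common-output channels with $C_O>C_I$,
$$\frac{C(W)-C_I(W)}{C_O(W)-C_I(W)}\longrightarrow\big(1-2h_b^{-1}(\log2-h_b(\alpha))\big)^2.$$

The functions $G$ and $G_O$ are finite and convex, hence continuous, and they are homogeneous of degree two. It therefore suffices to consider a sequence $W\to W^\circ$ along which $\eta>0$, $\iota/\eta\to\bar\iota$, and $(C-C_I)/\eta^2$ has a limit in $[0,\infty]$. We may pass to further subsequences.

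We first note that $G(\bar\iota)>0$. By Lemma 1, there are small zero-sum vectors $z_j$ with $z_1^T\bar\iota z_2>0$. With a uniform sign, take $(A_1,B_1)=(p_1^\circ\pm z_1,\pm tz_2)$ and its mirror. For small $t>0$ the objective in (3) is positive. This proves the assertion about multiples of $\eta^2$.

### A. Announcements and Private Sampling

A *protocol* starts from independent, finitely valued private variables $\Omega_1,\Omega_2$ and an empty transcript. It has a fixed finite schedule of steps. In a *channel use*, each user sends a function of its private variable and the transcript, and the output is appended to the transcript. In an *announcement*, one user appends such a function directly. If $T_i$ is the transcript before the $i$th channel use, the *yield* of that use is
$$\lambda_1I(X_{1,i};Y_i|\Omega_2,T_i)+\lambda_2I(X_{2,i};Y_i|\Omega_1,T_i).$$
The next lemma is a weighted form of Schalkwijk's bootstrapping [3]; see also [8, Prop. 1].

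**Lemma 2.** If $C(W)$ is attained at a pair with $R_1,R_2>0$, then $C(W)$ is at least the average yield per channel use of any protocol.

*Proof.* Let the protocol have $n$ channel uses, and write its total yield as $\lambda_1J_1+\lambda_2J_2$. Let $H_j$ be the sum of the entropies of user $j$'s announcements, each conditioned on the other user's current knowledge. The final transcript $T$ satisfies $I(\Omega_1;T|\Omega_2)=J_1+H_1$, and the mirror holds.

Map messages to random i.i.d. codewords $\Omega_j^k$ and run $k$ copies of the protocol in parallel. Convey each round of announcements by Slepian–Wolf binning. Send the bin index, shifted by a random offset, with a channel code of rates near $(R_1,R_2)$, whose other direction carries unrelated data. Up to arbitrarily small rate losses, this takes $kt$ extra uses, where $t=H_1/R_1+H_2/R_2$.

Joint typicality decoding at the end delivers $k(J_j+H_j)$ nats from user $j$. Together with the unrelated data, the total is $k(J_j+tR_j)$. Fixing good codebooks, bins and offsets gives
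$$C\ge\frac{\lambda_1J_1+\lambda_2J_2+tC}{n+t},$$
which is the claim. ∎

By Lemma 1, the hypothesis holds near $W^\circ$.

A *noisy bit pair* of bias $\beta_0\in(0,1)$ consists of two uniform bits, one held by each user, that agree with probability $(1+\beta_0)/2$. The channel produces such pairs as follows (compare [16]). By (R3), some matrix $W^\circ(y_0|\cdot,\cdot)$ has a nonsingular submatrix with rows $x,x'$ and columns $z,z'$. Use the channel twice with fresh inputs of law $p_1\times p_2$. The users announce whether their two inputs form the sets $\{x,x'\}$ and $\{z,z'\}$, respectively. If they do, and both outputs are $y_0$, the two orderings form a noisy bit pair. After a relabeling,
$$\frac{1+\beta_0}{1-\beta_0}=\frac{W(y_0|x,z)W(y_0|x',z')}{W(y_0|x,z')W(y_0|x',z)}.$$
The success probability is bounded below near $W^\circ$, and each of these uses has yield exactly $C_I(W)$.

Noisy bit pairs give oblivious transfer [14], which is complete for secure two-party computation [15]. We need only the following consequence, for users who follow the protocol.

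**Fact 1** ([14], [15]). Fix $\beta_0\in(0,1)$, a finite joint pmf $\Pi$, and $\zeta>0$. Using a fixed finite number of noisy bit pairs, private coins and announcements, each user $j$ can compute an output $\kappa_j$ from its view $\mathcal V_j$ with the following property and its mirror. The law of $(\kappa_1,\mathcal V_2)$ is within $\zeta$ in total variation of one under which $(\kappa_1,\kappa_2)\sim\Pi$ and $\kappa_1-\kappa_2-\mathcal V_2$ is a Markov chain.

### B. Achievability

Applying Fact 1 to every input pair would spend most of the channel uses at yield $C_I$. We apply it only to a few lookup tables. The inputs are obtained by feeding these tables with data left over from earlier transmissions, together with a weakly correlated dither of low rate.

We fix $\gamma>0$, then $0<\tau<1$, and then let $W\to W^\circ$. The constants in $O(\tau)$ and $O(\sqrt\tau)$ do not depend on $\tau$.

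#### Step 1: A normal form

**Lemma 3.** There exist

- a finite vector space $\mathcal U$ over GF(2);
- positive pmfs $a_j(\cdot|u)$, $u\in\mathcal U$, whose average is $p_j^\circ$;
- zero-sum vectors $b_1,b_2$, and a matrix $\Gamma$ on $\mathcal U\times\mathcal U$ with zero row and column sums,

with the following property. For uniform $U_j$, the pairs given by $A_j=a_j(\cdot|U_j)$ and
$$B_1(U_1)=b_1+\frac1{|\mathcal U|}\sum_u\Gamma(U_1,u)a_2(\cdot|u),\qquad B_2(U_2)=b_2+\frac1{|\mathcal U|}\sum_u\Gamma(u,U_2)a_1(\cdot|u)$$
satisfy (4), satisfy (5) strictly, and have objective at least $G(\bar\iota)-\gamma$ at $\bar\iota$.

*Proof.* Start from nearly optimal pairs. With a small probability $t$, replace pair $j$ by one with $B_j=0$ and with $A_j$ close to $p_j^\circ$, of mean $p_j^\circ$, and of nonsingular covariance on the zero-sum vectors. Then replace $A_j$ by $(1-t)A_j+tp_j^\circ$. Both matrices in (4) are multiplied by $(1-t)^2$. Now $A_j$ is positive, (5) is strict, and the covariance $\Sigma_j$ of $A_j$ is invertible on the zero-sum vectors.

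Put $b_j=EB_j$ and $\tilde A_j=\Sigma_j^{-1}(A_j-p_j^\circ)$. Take the two pairs independent and define
$$\Gamma=\tilde A_1^T(B_2-b_2)+(B_1-b_1)^T\tilde A_2-\tilde A_1^TK\tilde A_2.$$
By (4), $E[\Gamma|A_1,B_1]=0$ and $E[\Gamma A_2|A_1,B_1]=B_1-b_1$, and the mirror holds.

Finally, approximate the probabilities by dyadic rationals, so that each pair is a function of a uniform $U_j$. Recenter $A_j$ and $\Gamma$, and redefine $B_j$ by the formulas in the lemma. These formulas imply (4), and continuity gives the rest. ∎

#### Step 2: Packets and tables

Consider the law $P^\circ=|\mathcal U|^{-2}a_1(x_1|u_1)a_2(x_2|u_2)W^\circ(y|x_1,x_2)$. Call $t=(u_1,u_2,y)$ a *label*. Let $\mu(t)$ be its probability and $P_t$ the conditional law of $(X_1,X_2)$. A *letter* with label $t$ is a pair of law $P_t$, one half held by each user. Under $P^\circ$, the chain rule gives
$$H(X_1|X_2,U_1,U_2,Y)-I(U_1;Y|X_2)=H(X_1|U_1)-r_1>0.$$
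Fix $\nu>0$ so that the following inequality and its mirror hold:
$$(1-\nu)H(X_1|X_2,U_1,U_2,Y)>I(U_1;Y|X_2).\tag{6}$$

A *packet* $(S_1,S_2)$ consists of independent letters, $\lfloor(1-\nu)\ell\mu(t)\rfloor$ of each label $t$. A *table* for user $j$ is a map $\kappa_j(s,i,v)\in\mathcal U$ that is bijective in $v\in\mathcal U$. Here $s$ ranges over the values of $S_j$, and $1\le i\le\ell$.

**Lemma 4.** There are $\ell$ and $\delta_0>0$ such that, for each $0<\delta\le\delta_0$, some random pair of tables, independent of the packet, satisfies the following statements and their mirrors.

(a) For all $i$ and $v$,
$$E\Big\|E\big[a_1(\cdot|\kappa_1(S_1,i,v))\,\big|\,S_2,\kappa_2\big]-p_1^\circ-\delta\big(B_2(\kappa_2(S_2,i,v))-b_2\big)\Big\|^2\le\tau\delta^2.$$

(b) Fix any $w\in\mathcal U^\ell$, and let $V^\ell$ be uniform and independent of the packet and tables. Draw $X_{1,i}\sim a_1(\cdot|\kappa_1(S_1,i,V_i+w_i))$ and $X_{2,i}\sim a_2(\cdot|\kappa_2(S_2,i,V_i))$ with fresh randomness, and send them through $W^\circ$. Then
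$$ED\Big(P_{Y^\ell|\kappa_1,S_2,V^\ell,X_2^\ell}\,\Big\|\prod_iQ_2^\circ(\cdot|X_{2,i})\Big)\le\tau\ell.$$

*Proof. Construction.* Take the singular value decomposition
$$P_t(x_1,x_2)=P_t(x_1)P_t(x_2)\Big(1+\sum_k\sigma_{tk}\phi_{tk}(x_1)\psi_{tk}(x_2)\Big),\qquad\sigma_{tk}>0,$$
with centered orthonormal functions on each side. Then $E[\phi_{tk}(X_1)|X_2]=\sigma_{tk}\psi_{tk}(X_2)$, and the mirror holds. By (R3), the maps $x\mapsto(\phi_{tk}(x))_k$ and $x\mapsto(\psi_{tk}(x))_k$ are injective.

Stack these values over all letters of the packet and divide by the square root of the number of coordinates. This gives vectors $\Phi(s_1)$ and $\Psi(s_2)$ with entries $O(\ell^{-1/2})$. The norms of $\Phi(S_1)$ and $\Psi(S_2)$ are bounded and tend to 1 in probability as $\ell\to\infty$.

Let $\mathbf N,\mathbf N'$ be standard Gaussian vectors. For an integer $M$, define random functions
$$h(s)=\lfloor M\langle\mathbf N,\Phi(s)\rangle\rfloor\bmod M,\qquad h'(s)=\lfloor M\langle\mathbf N',\Psi(s)\rangle\rfloor\bmod M.$$
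Let $\omega$ range over the sets of at most $k_0$ coordinates that belong to distinct letters, including the empty set. A subscript $\omega$ denotes the product over those coordinates. Put
$$\Lambda(h,h')=\sum_\omega\sigma_\omega^{-1}E[\mathbf N_\omega|h]\,E[\mathbf N'_\omega|h'].$$
Let $\pi_c,\pi'_c$, $0\le c<M$, be uniform permutations of $\mathcal U$. Relative to the law that makes $h$, $h'$ and all the permutations independent, give them the density
$$1+\delta\,\frac{|\mathcal U|-1}{|\mathcal U|}\,\Lambda(h,h')\sum_{c,v}\Gamma(\pi_c(v),\pi'_c(v)).\tag{7}$$
This function takes finitely many values, so it is positive for small $\delta$. Since $\Gamma$ has zero row and column sums, it preserves the marginal laws of $(h,\pi)$ and $(h',\pi')$. Using an independent copy of this construction for each $i$, set
$$\kappa_1(s,i,v)=\pi_{h(s)}(v),\qquad\kappa_2(s,i,v)=\pi'_{h'(s)}(v).$$
We choose $M$, $k_0$, $\ell$ and $\delta_0$ in this order.

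*Part (b).* By continuity in $\delta$, it suffices to prove a strict inequality at $\delta=0$. Write
$$u_i(s)=\kappa_1(s,i,V_i+w_i),\qquad L_i(u)=P^\circ(Y_i|U_1=u,X_{2,i})/Q_2^\circ(Y_i|X_{2,i}).$$
The function $L_i$ has average 1 over $\mathcal U$. It is bounded away from zero and above by a constant $L_{\max}$. The divergence in (b) equals
$$E\log\sum_sP(s|S_2)\prod_iL_i(u_i(s)).$$

Condition on $(S_1,S_2,V^\ell,X_2^\ell,u^\ell(S_1),Y^\ell)$, and let $\chi(s)$ be the probability that $h(s)=h(S_1)$. Independently for each $i$, the symbol $u_i(s)$ copies $u_i(S_1)$ with probability $\chi(s)$ and is uniform otherwise. By Jensen's inequality, the divergence is at most
$$E\log\sum_sP(s|S_2)\prod_i\big(1-\chi(s)+\chi(s)L_i^*\big),\qquad L_i^*=L_i(u_i(S_1)).\tag{8}$$

First consider the $s$ within Hamming distance $\nu'\ell$ of $S_1$. By positivity of $P_t$, their total probability is at most $e^{c(\nu')\ell}P(S_1|S_2)$, where $c(\nu')\to0$ as $\nu'\to0$. The $L_i^*$ are i.i.d. Uniformly in $\chi\in[0,1]$, we have in probability
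$$\frac1\ell\sum_i\log(1-\chi+\chi L_i^*)\to E\log(1-\chi+\chi L_1^*)\le I(U_1;Y|X_2),$$
by Gibbs' inequality. Also, $-\ell^{-1}\log P(S_1|S_2)$ tends to the left side of (6). For a small fixed $\nu'$, these $s$ therefore contribute a quantity to the sum in (8) that tends to zero in probability.

For all other $s$, injectivity bounds $\|\Phi(s)-\Phi(S_1)\|$ below by a positive constant. The event $h(s)=h(S_1)$ requires $\langle\mathbf N,\Phi(s)-\Phi(S_1)\rangle$ to lie within $1/M$ of an integer. Hence a large $M$, independent of $\ell$, gives $\chi(s)\le\tau/(2L_{\max})$. These $s$ contribute at most $e^{\tau\ell/2}$. The whole sum never exceeds $L_{\max}^\ell$, so (8) is at most $\tau\ell/2+o(\ell)$.

*Part (a).* Under the independent law, conditioning on $\pi'$ and on $\pi_c(v)=u$ gives the sum in (7) the mean $\frac{|\mathcal U|}{|\mathcal U|-1}\Gamma(u,\pi'_c(v))$. Consequently,
$$E[a_1(\cdot|\kappa_1(S_1,i,v))\,|\,S_2,h',\pi']=p_1^\circ+\delta\sum_cE[\xi_c|S_2,h']\,\big(B_2(\pi'_c(v))-b_2\big),$$
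where
$$\xi_c=\sum_\omega\sigma_\omega^{-1}\mathbf N'_\omega\,E\big[\mathbf N_\omega\mathbf 1\{h(S_1)=c\}\,\big|\,S_2\big].$$
Conditional expectation contracts mean squares. It thus suffices to make $\xi_c$ arbitrarily close to $\mathbf 1\{h'(S_2)=c\}$ in mean square.

Let $f(z)=\mathbf 1\{\lfloor Mz\rfloor\bmod M=c\}$. Let $N$ be a scalar standard Gaussian and $\mathrm{He}_k$ the $k$th Hermite polynomial. For $|\omega|=k$,
$$E[\mathbf N_\omega f(\langle\mathbf N,z\rangle)]=\theta_k(\|z\|)z_\omega,\qquad\theta_k(\rho)=\rho^{-k}E[f(\rho N)\mathrm{He}_k(N)].\tag{9}$$
(Set $\theta_k(0)=0$ for $k\ge1$.) The function $\theta_k$ is continuous at 1, and $\rho^k\theta_k(\rho)$ is bounded.

Insert (9) into $\xi_c$ and replace $\theta_k(\|\Phi(S_1)\|)$ by $\theta_k(1)$. Since the $\mathbf N'_\omega$ are orthonormal, the mean square error is at most
$$\sum_{k\le k_0}\sigma_{\min}^{-2k}\,E\big[(\theta_k(\|\Phi(S_1)\|)-\theta_k(1))^2\|\Phi(S_1)\|^{2k}\big],$$
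which tends to zero as $\ell\to\infty$. Because $E[\Phi_\omega(S_1)|S_2]=\sigma_\omega\Psi_\omega(S_2)$, the replacement turns $\xi_c$ into
$$\sum_\omega\theta_{|\omega|}(1)\Psi_\omega(S_2)\mathbf N'_\omega.$$
Now $\sum_{|\omega|=k}\Psi_\omega^2=\|\Psi\|^{2k}/k!+O(1/\ell)$. By (9), the mean square distance of the last display from $f(\langle\mathbf N',\Psi(S_2)\rangle)$ therefore tends to
$$Ef(N)^2-\sum_{k\le k_0}\theta_k(1)^2/k!.$$
By Parseval's identity for Hermite polynomials, this is arbitrarily small for large $k_0$.

The construction is symmetric, so the mirror statements follow in the same way. ∎

#### Step 3: The dither

Take one noisy bit pair for each nonzero $u\in\mathcal U$, and let each user add up those $u$ for which its bit is 1. Call the resulting pair of elements a *seed*. The difference of its halves is independent of either user's bits. Every nontrivial character of this difference has mean $\beta=\beta_0^{|\mathcal U|/2}$, and $\beta$ tends to a limit in $(0,1)$ as $W\to W^\circ$.

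By Hoeffding's inequality, there is a $c_0>0$, independent of $\tau$, with the following property. For $k=1,2$, the average of $m$ independent signs of mean $\beta^k$ exceeds $\beta^{0.9k}$ in absolute value with probability at most $2e^{-3c_0m}$.

Let $d$ be the largest integer with $\eta\le\delta_0\beta^d$, and put
$$\epsilon=\beta^d,\qquad n=\ell d^3,\qquad m=\lceil3\tau n/c_0\rceil.$$
Then $d\to\infty$, and $n$ is only polylogarithmic in $1/\epsilon$. Along a subsequence, $\eta/\epsilon\to\delta\in(0,\delta_0]$. We use this $\delta$ in Lemma 4.

Given $m$ seeds, user 1 announces independent uniform indices $\mathcal I_{ik}\in\{1,\dots,m\}$, for $i\le n$ and $k\le d$, and a uniform shift in $\mathcal U^n$. User $j$ forms its dither $V_{j,i}$ by adding the $i$th shift to its halves of the seeds $\mathcal I_{i1},\dots,\mathcal I_{id}$. If $e_1,\dots,e_m$ are the seed differences, then
$$V_{1,i}=V_{2,i}+\Delta_i,\qquad\Delta_i=\sum_ke_{\mathcal I_{ik}}.$$
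Each of $V_1^n$ and $V_2^n$ is uniform and independent of $(\mathcal I,e)$.

Given $\mathcal I$, the law of $\Delta_i$ mixes the point mass at zero, with some weight $\epsilon_i$, and the uniform law. If $R$ of its indices repeat an earlier one, then $\epsilon\le\epsilon_i\le\epsilon\beta^{-2R}$. Since $E\beta^{-4R}\le(1+d\beta^{-4}/m)^d\to1$,
$$E(\epsilon_i-\epsilon)^2=o(\epsilon^2).\tag{10}$$

For a function $f$ on $\mathcal U^n$, let $f^{>1}$ be the part of its Fourier expansion formed by characters involving at least two of the $n$ coordinates.

**Lemma 5.** For large $d$, every $f:\mathcal U^n\to[0,e^{3\tau n}]$ with uniform average at most 1 satisfies
$$E\big(E[f^{>1}(\Delta)|\mathcal I]\big)^2\le\epsilon^3.$$

*Proof.* Form $\Delta'$ from the same indices and an independent copy $e'$ of $e$. The left side equals $E[f^{>1}(\Delta)f^{>1}(\Delta')]$. Given $(e,e')$, the pairs $(\Delta_i,\Delta_i')$ are independent, and for characters $\chi,\chi'$,
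$$E[\chi(\Delta_i)\chi'(\Delta_i')|e,e']=\Big(\frac1m\sum_{l=1}^m\chi(e_l)\chi'(e_l')\Big)^d.$$
Outside an event of probability at most $2|\mathcal U|^2e^{-3c_0m}$, this has modulus at most $\epsilon^{0.9k}$ whenever $k$ of the two characters are nontrivial. All Fourier coefficients of $f$ have modulus at most 1. Outside that event, the conditional expectation of the product is therefore at most
$$\Big(\sum_{k\ge2}(n|\mathcal U|\epsilon^{0.9})^k\Big)^2=o(\epsilon^3).$$
Since $|f^{>1}|\le e^{c_0m}+n|\mathcal U|$, the exceptional event contributes $O(e^{-c_0m})=o(\epsilon^3)$. ∎

#### Step 4: A run

Put $p_1'=p_1+\eta b_2$, $p_2'=p_2+\eta b_1$, and $a_j'(\cdot|u)=a_j(\cdot|u)+p_j'-p_j^\circ$. These are pmfs for $W$ near $W^\circ$. From now on, letter laws are formed from $(a_1',a_2',W)$ in place of $(a_1,a_2,W^\circ)$, so they converge to $P_t$.

A *run* has $n$ channel uses and consumes $d^3$ packets and $m$ seeds. It proceeds as follows.

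1. The users sample $d^2$ independent pairs of tables by Fact 1. Each pair serves $d$ packets, and each packet serves $\ell$ channel uses.
2. They form the dithers. User $j$ computes $U_{j,i}=\kappa_j(S_j,i,V_{j,i})$ from the table and packet assigned to use $i$, with the second argument read modulo $\ell$.
3. With fresh private randomness, user $j$ sends $X_{j,i}\sim a_j'(\cdot|U_{j,i})$.
4. After the $n$ uses, they announce $U_1^n$ and $U_2^n$.

Given the transcript, the pairs $(X_{1,i},X_{2,i})$ are now independent letters with known labels $(U_{1,i},U_{2,i},Y_i)$. Indeed, once the $U$'s are fixed, $Y_i$ depends only on the fresh randomness of use $i$. The same factorization shows that these letters are independent of all other unused material, and that each user knows only what its own halves reveal. Thus they can feed a later run, with no accumulation of error.

We apply Fact 1 at the limiting value of $\beta_0$, with a small fixed $\zeta$. For $W$ near $W^\circ$, both parts of Lemma 4 then hold with $2\tau$ for the actual tables, packets and channel. In (a) we may condition on user 2's whole view of the sampling protocol, and in (b) the reference law is formed from $p_1'$ and $W$.

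To see this for (a), write its left side as $E\|E[Z|\mathcal V]\|^2$ for a bounded vector $Z$. It equals the supremum of $E[2\langle Z,z(\mathcal V)\rangle-\|z(\mathcal V)\|^2]$ over functions $z$ with the same bound, so it is Lipschitz in total variation. The left side of (b) is the expectation of a bounded function that depends continuously on the channel, input and letter laws.

#### Step 5: The yield of a run

Let $\mathcal D$ consist of user 2's packet halves, its views of the sampling protocols, $V_2^n$ and $X_2^n$. The pair $(\mathcal I,e)$ is independent of $\mathcal D$ together with user 1's packets and tables. Given $(\mathcal D,\mathcal I)$, the rest of user 2's knowledge before transmission is irrelevant to $Y^n$.

For a vector $b$ on $\mathcal X_1$, write $[b]_i=\sum_xb(x)W(y_i|x,X_{2,i})$. Let $Q(y^n)=\prod_i[p_1]_i$ and $Q'(y^n)=\prod_i[p_1']_i$. The chain rule and (2) give the total yield
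$$nC_I+\sum_iE\iota(X_{1,i},X_{2,i})-\lambda_1\mathcal L_2-\lambda_2\mathcal L_1,\tag{11}$$
where $\mathcal L_2=ED(P_{Y^n|\mathcal D,\mathcal I}\|Q)$ and $\mathcal L_1$ is its mirror.

Define
$$\hat a_i=E[a_1(\cdot|\kappa_1(S_1,i,V_{2,i}))|\mathcal D]-p_1^\circ,\qquad\hat B_i=b_2+\frac\epsilon\eta\hat a_i.$$
The variable $U_{2,i}$ is uniform, and Lemma 4(a) gives
$$E\|\hat B_i-B_2(U_{2,i})\|^2\le2\tau+o(1).\tag{12}$$
By (10), the law of $X_{1,i}$ given $\mathcal D$ is $p_1+\eta\hat B_i+o(\eta)$. Given $(U_{2,i},\hat B_i)$, the law of $X_{2,i}$ is $a_2'(\cdot|U_{2,i})$. Hence Lemma 1, (4) and (12) give
$$E\iota(X_{1,i},X_{2,i})=\eta^2\big(\langle\bar\iota,K\rangle+O(\sqrt\tau)+o(1)\big).\tag{13}$$

It remains to evaluate $\mathcal L_2$. For fixed $\mathcal D$ and $y^n$, let
$$f(w)=P(y^n|\mathcal D,\Delta=w)/Q'(y^n).$$
The tables are bijective in their last argument, so averaging over $w_i$ makes $U_{1,i}$ uniform and independent of the rest. Thus $f$ has uniform average 1, and
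$$\frac{P(y^n|\mathcal D,\mathcal I)}{Q'(y^n)}=1+\sum_i\epsilon_i\frac{[\hat a_i]_i}{[p_1']_i}+E[f^{>1}(\Delta)|\mathcal I].\tag{14}$$

Fix $w$ and generate $(\mathcal D,Y^n)$ with $\Delta=w$. Then $\log f(w)$ is a sum of $d^2$ independent terms, one for each pair of tables. Each term is $O(\ell d)$ in absolute value. Its mean is at most $2\tau\ell d$, by convexity of divergence and Lemma 4(b), since the packets are independent given the tables. By Hoeffding's inequality, $\log f(w)>3\tau n$ has probability at most $e^{-cd^2}$, where $c>0$ does not depend on $w$.

Write $f=f_0+f_1$, with $f_0=f\,\mathbf 1\{f\le e^{3\tau n}\}$. Let $\mathbb E$ average over $(\mathcal D,\mathcal I,e)$ and $y^n\sim Q'$. We have just shown that $\mathbb Ef_1(w)\le e^{-cd^2}$ for every $w$. Each Fourier coefficient of $f_1$ has modulus at most the uniform average of $f_1$. Therefore
$$\mathbb E|f_1^{>1}(\Delta)|\le(1+n|\mathcal U|)e^{-cd^2}=o(\epsilon^3).$$
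Lemma 5 applies to $f_0$. The ratios in the sum in (14) are bounded and, under $Q'$, independent and centered. By (10), replacing each $\epsilon_i$ with $\epsilon$ costs $o(n\epsilon^2)$ in mean square.

Now multiply (14) by $Q'/Q=1+\eta\sum_i[b_2]_i/[p_1]_i+O(n^2\eta^2)$. With $y^n\sim Q$ from here on, we obtain
$$x:=\frac{P(y^n|\mathcal D,\mathcal I)}{Q(y^n)}=1+s+\rho+\rho',\qquad s=\eta\sum_i\frac{[\hat B_i]_i}{[p_1]_i},$$
where $\mathbb E\rho^2=o(n\eta^2)$ and $\mathbb E|\rho'|=o(\eta^3)$. Moreover, $|s|=O(n\eta)\to0$, $\mathbb Es^2=O(n\eta^2)$, and $|\log x|=O(n)$.

We have $\mathcal L_2=\mathbb E\varphi(x)$ with $\varphi(x)=x\log x-x+1$. Expand $\varphi$ to first order at $1+s$. The remainder is nonnegative and at most
$$\min\{2(\rho+\rho')^2,\;O(n)|\rho+\rho'|\}\le8\rho^2+O(n)|\rho'|.$$
The linear term $(\rho+\rho')\log(1+s)$ has mean $o(n\eta^2)$, by Cauchy–Schwarz for the part involving $\rho$. Hence $\mathcal L_2=\frac12\mathbb Es^2+o(n\eta^2)$. The summands of $s$ are orthogonal, so (12) gives
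$$\lambda_1\mathcal L_2=n\eta^2\big(EF_2(A_2,B_2)+O(\sqrt\tau)+o(1)\big).$$
Combining this and its mirror with (11) and (13), a run has average yield at least
$$C_I+\eta^2\big(G(\bar\iota)-\gamma-O(\sqrt\tau)-o(1)\big).\tag{15}$$

#### Step 6: The complete protocol

Fix $W$ and take $k$ stages of $k$ runs each. A run needs $(|\mathcal U|-1)m+O(d^2)$ noisy bit pairs. Generate all of them at the start. This takes $(O(\tau)+o(1))k^2n$ channel uses, each of yield $C_I$, and succeeds with probability tending to one as $k\to\infty$. Generate letters for the first stage by $kn$ further uses with private independent uniform $U$'s, which are then announced.

In a run, $(U_{1,i},U_{2,i})$ is within $E\epsilon_i=o(1)$ of uniform in total variation. So a run produces on average $(\mu(t)+o(1))n$ letters of label $t$, while it consumes at most $(1-\nu)\mu(t)n$. The runs in a stage are conditionally independent. Each stage therefore supplies the next, except with probability exponentially small in $k$. Any shortage is visible in the transcript, and the users then send fixed symbols.

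Let $k\to\infty$. Lemma 2 and (15) give
$$\frac{C-C_I}{\eta^2}\ge\frac{G(\bar\iota)-\gamma-O(\sqrt\tau)-o(1)}{1+O(\tau)+o(1)}.$$
Letting $W\to W^\circ$, then $\tau\to0$, and then $\gamma\to0$ proves $\lim(C-C_I)/\eta^2\ge G(\bar\iota)$. ∎

### C. Converse

For each $W$, choose a law in (1) whose value is at least $\max\{C_I,C_{\rm ZBS}-\eta^3\}$. Put
$$A_1=P_{X_1|U_1},\qquad B_1=(P_{X_2|U_1}-p_2)/\eta,$$
and define $(A_2,B_2)$ by the mirror formulas. The Markov structure gives
$$K:=\eta^{-1}E[(A_1-p_1)(A_2-p_2)^T]=E[(A_1-p_1)B_1^T]=E[B_2(A_2-p_2)^T].$$
By Lemma 1, $E\iota(X_1,X_2)=\eta\langle\iota,K\rangle\le2\eta^2E\|B_1\|$. Also,
$$P_{Y|X_1U_1}=Q_1(\cdot|X_1)+\eta\sum_{x_2}B_1(x_2)W(\cdot|X_1,x_2).\tag{16}$$
By Pinsker's inequality and (R2), the divergence terms in (2) total at least a positive constant times $\eta^2E(\|B_1\|^2+\|B_2\|^2)$. Since the left side of (2) is at least $C_I$, both second moments are bounded.

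Pass to a subsequence along which each $(A_j,B_j)$ converges in law. The limits satisfy (4), by uniform integrability and because $EA_1-p_1=\eta EB_2\to0$, with its mirror. The two minima in (1) form a pair in Shannon's outer region with weighted sum at least $C_I$. By Lemma 1 they tend to $(r_1,r_2)$, so the limits also satisfy (5).

By (16), the divergence term for user 1, conditioned on $U_1$ and divided by $\eta^2$, is a nonnegative function of $(A_1,B_1)$. It converges to $F_1$ uniformly on compact sets, and the mirror holds. Fatou's lemma therefore bounds $\limsup(C_{\rm ZBS}-C_I)/\eta^2$ by the objective in (3) at the limit laws. Carathéodory's theorem replaces these laws by finitely supported ones. Thus
$$\limsup\,(C_{\rm ZBS}-C_I)/\eta^2\le G(\bar\iota).$$
Together with achievability, this proves the first two expansions.

Deleting the entropies from (1), the same argument gives $\limsup(C_O-C_I)/\eta^2\le G_O(\bar\iota)$. For the reverse inequality, take any pairs satisfying (4) and use the input law
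$$(p_1+\eta EB_2)\times(p_2+\eta EB_1)+\eta K.$$
Then $P_{X_2|X_1=x}=p_2+\eta E[A_1(x)B_1]/p_1^\circ(x)+o(\eta)$. By Jensen's inequality, the divergence terms in (2) are at most $\eta^2EF_j(A_j,B_j)+o(\eta^2)$, while $E\iota(X_1,X_2)=\eta^2\langle\bar\iota,K\rangle+o(\eta^2)$. This proves the third expansion and Theorem 1. ∎

*Proof of Corollary 1.* Write $A_j=\big(\frac{1+s_j}2,\frac{1-s_j}2\big)$ and $B_j=(t_j,-t_j)$. Then $F_j=c_jt_j^2$ for constants $c_j>0$. Constraint (4) reads $Es_j=0$ and $Es_1t_1=Es_2t_2=:k$, and $\langle\iota,K\rangle$ is a constant multiple $ck$ of $k$. By Cauchy–Schwarz, the least value of $Et_j^2$ is $k^2/Es_j^2$. The objective becomes
$$ck-k^2\big(c_1/Es_1^2+c_2/Es_2^2\big).$$
Without (5), the largest value of $Es_j^2$ is 1. The function $x\mapsto h_b((1-\sqrt x)/2)$ is concave and decreasing. Under (5), the largest value is therefore $(1-2h_b^{-1}(r_j))^2$, attained when $|s_j|$ is constant. Since $r_1=r_2=\log2-h_b(\alpha)$, the ratio $G/G_O$ is the stated number. ∎

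**Remark 1.** The limit in Corollary 1 depends neither on the weights nor on the direction of the perturbation. It is about 0.608 at $\alpha=0.11$. It tends to 0 as $\alpha\to0$ and to 1 as $\alpha\to1/2$.

**Remark 2.** The scheme gives the entropy terms of the ZBS bound an operational meaning. By (6), the condition $H(X_j|U_j)>r_j$ says that one run leaves enough uncertainty to keep the outputs of the next run unpredictable.

## IV. Capacity in Parallel with Additive-Noise Channels

Let $W_a$ be the channel $Y=X_1+X_2+Z\pmod q$, where the pmf of $Z$ is positive and nonuniform. By [10, Remark 2],
$$C(W_a)=C_O(W_a)=(\lambda_1+\lambda_2)(\log q-H(Z)).$$
Write $W\times W_a^k$ for the channel whose every use consists of one use of $W$ and $k$ independent uses of $W_a$.

**Theorem 2.** For every finite common-output channel $W$, regular or not,
$$\lim_{k\to\infty}\big[C(W\times W_a^k)-kC(W_a)\big]=C_O(W).$$

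### A. Achievability

For large $k$, a rate pair with a zero component has weighted sum below $kC(W_a)$. Hence Lemma 2 applies.

Send fresh uniform inputs on all additive components. They contribute $kC(W_a)$ to the yield of every use. The matrix $W_a(0|\cdot,\cdot)$ is positive, doubly stochastic and nonconstant, so it has a nonsingular $2\times2$ submatrix. These components therefore produce noisy bit pairs as in Section III-A.

Let $\Pi$ attain $C_O(W)$, and fix $\zeta>0$. For large $k$, with probability at least $1-\zeta$, each use supplies enough pairs to sample $\Pi$ by Fact 1. The users send the sampled inputs over $W$ in the next use, or fixed inputs if the supply failed. Given either user's knowledge, the components have independent inputs, so their yields add.

With ideal sampling, the yield of the component $W$ would be $C_O(W)$. The conditional entropy of $Y$ is uniformly continuous in total variation, whatever the alphabet of the conditioning variable. The actual yield thus tends to $C_O(W)$ as $\zeta\to0$. The first use is negligible in a long protocol, and Lemma 2 completes the proof. ∎

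### B. Converse

Shannon's outer bound is subadditive over parallel channels, by subadditivity of conditional output entropy. Hence $C(W\times W_a^k)\le C_O(W)+kC(W_a)$. ∎

**Remark 3.** For the binary multiplying channel with $\lambda_1=\lambda_2=1/2$, we have $C(W)<0.647$ bit [7] and $C_O(W)>0.694$ bit. Theorem 2 shows that the capacity region of parallel TWCs can strictly exceed the sum of their capacity regions. It also shows that no upper bound on $C$ that is valid for all common-output channels, subadditive over parallel channels, and exact for $W_a$ can improve on Shannon's.

## V. Conclusion

Near a regular common-output channel, and in particular near a nondegenerate additive channel with common noise, the gain from adaptation has a single-letter second-order term, and the ZBS bound is tight to that order. Additive channels with positive, nonuniform common noise can also bring any common-output channel used beside them arbitrarily close to Shannon's outer bound.

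Theorem 1 is asymptotic, and it does not show that $C=C_{\rm ZBS}$ throughout a neighborhood. That question remains open, as does the corresponding expansion for the independent noises and the noises with memory studied in [10].
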